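# Recovering Generalized Steiner Sets from Jahn's Set Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Baier, Eichfelder and Gerlach introduced generalized Steiner sets in order to retain, for each point of a difference of convex sets, the direction that produced it. Jahn's earlier set difference retains only the points. We ask whether the directions can be recovered from the points, for strictly convex compact sets in $\mathbb R^m$ and the $\ell$-less or $u$-less order relation.

In every dimension they can, once the points assigned to the boundary directions of the dual ordering cone are known. Without these data, recovery is always possible for $m=2$. It is possible for $m=3$ among sets with $C^{1,\alpha}$ support functions, $\alpha>1/2$, and for $m\ge4$ among sets with $C^{m-1}$ support functions. There are counterexamples of class $C^{1,1/2}$ for $m=3$, and of class $C^{m-2,\alpha}$, for every $\alpha<1$, for $m\ge4$. For directional derivatives, recovery is always possible for $m=2$, but can fail for $m\ge3$ even with the boundary data. The proofs rest on new uniqueness theorems for functions with a given set of tangent hyperplanes.

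**Key Words:** Set optimization, Set difference, Generalized Steiner set, Tangent hyperplane, Difference of convex functions, Sard's theorem

**Mathematics subject classifications (MSC 2010):** 26E25, 26B25, 49J53, 52A20

## 1 Introduction.

Derivatives of set-valued maps require a way to subtract sets. For strictly convex sets, Jahn [1] subtracts the supporting points that belong to the same direction and collects the results in a subset of $\mathbb R^m$. Baier, Eichfelder and Gerlach [2] point out that this subset does not record which direction gave which point. They therefore keep the whole indexed family, a generalized Steiner set, and obtain Jahn's difference as its boundary part.

We examine whether anything is really lost in passing to the boundary part. For differences of strictly convex sets the loss is small. Under the $\ell$-less or $u$-less relation, it is enough to store the boundary part together with the values on the boundary of the set of directions. Above an explicit smoothness threshold even these values are redundant. Below the threshold, the boundary part may fail to decide whether one set precedes the other. For directional derivatives with $m\ge3$ the loss is more serious. Two problems can have the same derivative in Jahn's sense at a point that is minimal for one of them and admits strict descent for the other.

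In suitable coordinates, the question is whether a function on a convex body in $\mathbb R^{m-1}$ is determined by the unlabelled set of its tangent hyperplanes. In one variable this question goes back at least to Horwitz [3]. Richardson proved uniqueness for $C^{1,1}$ functions, and Abbondandolo and Mazzucchelli recently gave an elementary proof for $C^2$ functions; see [4, Appendix A] for both results. We prove it for all $C^1$ functions. In several variables, real-analytic hypersurfaces are recovered from parametrized families of tangent hyperplanes in [5]. We know of no earlier treatment of the unlabelled problem under finite smoothness in several variables. The difficulty there lies in the developable parts of the graph, whose tangent hyperplanes can be hidden among those of other parts.

We use the covering method of Ewald, Larman and Rogers [6], which was applied to differences of convex functions in [7, 8, 9]. We also use uniqueness of Monge–Ampère cycles [10] and a developability theorem [11]. Two of our counterexamples adapt Whitney's construction [12].

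Section 2 translates the question into one about functions. Section 3 contains the uniqueness theorems and the counterexamples. Section 4 states the results for set differences and directional derivatives, including a result on the set less relation for typical pairs of sets.

## 2 Notation and basic results.

**Assumption 1.** *We have $m\ge2$ and $d:=m-1$, and $C\subset\mathbb R^m$ is a closed, pointed, convex cone with nonempty interior.*

This is assumed throughout. As in [2], let $\mathcal T_u=C^*\cap S_{m-1}$, $\mathcal T_\ell=-\mathcal T_u$ and $\mathcal T_s=\mathcal T_u\cup\mathcal T_\ell$. Put $\operatorname{sign}(l)=1$ on $\mathcal T_u$ and $\operatorname{sign}(l)=-1$ on $\mathcal T_\ell$. The *rim* of $\mathcal T_\diamond$ is its boundary in the unit sphere $S_{m-1}$.

Let $\mathcal{CS}(\mathbb R^m)$ be the family of strictly convex compact sets with nonempty interior. The support function $h_A$ of such a set is $C^1$; smoothness of support functions always refers to $\mathbb R^m\setminus\{0\}$. For $A,B\in\mathcal{CS}(\mathbb R^m)$, the difference of [2] is
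$$\Delta_\diamond(A,B):=J_\diamond(A)\ominus J_\diamond(B)=\big(\nabla h_A(l)-\nabla h_B(l)\big)_{l\in\mathcal T_\diamond}.$$
The *boundary part* of a family $(\mathcal F(l))_{l\in\mathcal T_\diamond}$ is the set $\mathcal F(\mathcal T_\diamond)$. Jahn's difference is the boundary part of $\Delta_s(A,B)$. By [2, Lemma 3.11],
$$A\preceq_\diamond B\iff \operatorname{sign}(l)\,(h_A-h_B)(l)\le0\ \text{ for all }l\in\mathcal T_\diamond. \tag{1}$$
For a map $F$ with values in $\mathcal{CS}(\mathbb R^m)$, the derivative $DF^{\mathcal{GS}}_\diamond(x;v)$ is the limit of $\lambda^{-1}\Delta_\diamond(F(x+\lambda v),F(x))$ as $\lambda\downarrow0$, uniformly in $l$. For $\diamond=s$ its boundary part is Jahn's derivative.

Choose orthonormal coordinates with $e_m\in\operatorname{int}C$. Then $\Omega:=\{x\in\mathbb R^d:(x,1)\in C^*\}$ is compact and convex, with nonempty interior $O$. We identify $P=(p,q)\in\mathbb R^d\times\mathbb R$ with the affine function $P[x]=p\cdot x+q$, and call it a *plane* with slope $p$. For $f\in C^1(\mathbb R^d)$ put
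$$\gamma_f(x):=\big(\nabla f(x),\,f(x)-x\cdot\nabla f(x)\big),\qquad \Gamma(f):=\gamma_f(\Omega).$$
Thus $\gamma_f(x)$ is the tangent plane at $x$. If $H$ is positively homogeneous and $f=H(\cdot,1)$, then $\nabla H(x,1)=\gamma_f(x)$. For $H=h_A-h_B$, the boundary part of $\Delta_u(A,B)$ is therefore $\Gamma(f)$, and the rim corresponds to $\partial\Omega$. The case $\diamond=\ell$ is obtained by replacing $C$ with $-C$.

Let $\mathcal D$ be the class of differences of convex $C^1$ functions on $\mathbb R^d$. A *control* of $f\in\mathcal D$ is a $C^1$ function $u$ for which $u+f$, $u-f$ and $u-|x|^2/2$ are convex. Finitely many members of $\mathcal D$ have a common control.

For two given functions $f,g$ we write
$$Z:=\{x\in\mathbb R^d:\gamma_f(x)=\gamma_g(x)\},\qquad W:=O\setminus Z.$$
Then $f=g$ on $\Omega$ if and only if $W=\emptyset$.

**Lemma 2.1.** *If $\Gamma(f)=\Gamma(g)$ and $W\neq\emptyset$, then $\nabla f$ and $\nabla g$ are not both locally constant on $W$.*

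*Proof.* Otherwise $\gamma_f-\gamma_g$ is continuous on $O$ and locally constant where it is nonzero. So it is a nonzero constant. Then $W=O$, and $f,g$ are distinct affine functions on $\Omega$. This contradicts $\Gamma(f)=\Gamma(g)$. $\square$

We write $|E|$ for Lebesgue measure and $K$ for constants that may change from line to line. Standard facts on currents, $BV$ functions and Whitney extension are taken from [13, 14, 15]. We also use the following three results.

**(S)** Sard's theorem [13]. The critical values of a $C^k$ map from an $n$-manifold to $\mathbb R^r$ form a null set if $k\ge\max(1,n-r+1)$.

**(F)** Fu's uniqueness theorem [10]; see also [9, Section 2.5]. Let $T$ be a compactly supported integral $d$-cycle in $\mathbb R^d_x\times\mathbb R^d_p$ whose contraction with $\sum dx_i\wedge dp_i$ vanishes. If $T(\phi\,dp_1\wedge\dots\wedge dp_d)=0$ for all test functions $\phi$, then $T=0$. This is uniqueness of the differential cycle of the zero function, with $p$ as base variable.

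**(K)** Korobkov's theorem [11]. Let $f$ be $C^1$ on a planar domain $U$, and let $\nabla f(U)$ have empty interior. Then each $x\in U$ lies on a line $L$ such that $\nabla f$ is constant on the component of $L\cap U$ containing $x$.

## 3 Tangent planes as a tool for recovering functions

### 3.1 Differences of convex functions.

We begin with a covering in the manner of [6].

**Lemma 3.1.** *Let $f\in\mathcal D$. There is a constant $K$ with the following property. For each $\varepsilon\in(0,1]$ there are finitely many points $x_i\in\Omega$ and origin-symmetric convex bodies $M_i$, each containing the ball of radius $\sqrt\varepsilon$, such that $\sum|M_i|\le K$ and every $x\in\Omega$ has an index $i$ with*
$$|x-x_i|\le\sqrt{2\varepsilon},\qquad |\gamma_f(x)[x_i]-f(x_i)|\le\varepsilon,\qquad \nabla f(x)\in\nabla f(x_i)+6M_i .$$

*Proof.* Let $u$ be a control and $u^*$ its conjugate. For $\xi=\nabla u(x)$ put
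$$\beta_\xi(\eta)=u^*(\xi+\eta)-u^*(\xi)-x\cdot\eta,\qquad M(\xi)=\{\eta:\beta_\xi(\eta)+\beta_\xi(-\eta)\le\varepsilon\}.$$
The function $\beta_\xi$ is convex, and $0\le\beta_\xi(\eta)\le|\eta|^2/2$. So $M(\xi)$ contains the required ball. Since $u^*$ is superlinear, these sets are uniformly bounded for $x\in\Omega$.

We claim that
$$\tfrac14M(\xi)\subset M(\xi+w)\subset2M(\xi)\qquad\text{for }w\in\tfrac12M(\xi). \tag{2}$$
Write $\beta=\beta_\xi$. The set $M(\xi+w)$ is defined by $\beta(w+\eta)+\beta(w-\eta)-2\beta(w)\le\varepsilon$. The left side is convex in $\eta$, vanishes at $0$, and is at most $2\varepsilon$ on $\frac12M(\xi)$. This gives the first inclusion. For $\eta\in M(\xi+w)$, convexity gives
$$\beta(\eta/2)+\beta(-\eta/2)\le\tfrac12\big(\beta(w+\eta)+\beta(w-\eta)\big)+\beta(-w)\le\tfrac\varepsilon2+\beta(w)+\beta(-w)\le\varepsilon .$$
This gives the second.

Choose a maximal family $\xi_i=\nabla u(x_i)$, $x_i\in\Omega$, for which the sets $\xi_i+\frac19M(\xi_i)$ are disjoint. Put $M_i=M(\xi_i)$. Then $\sum|M_i|\le K$.

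Given $x\in\Omega$, the set $\xi+\frac19M(\xi)$ meets some $\xi_i+\frac19M_i$. By (2), $M(\xi)\subset8M_i$ and $M_i\subset8M(\xi)$. Hence $\xi-\xi_i\in M(\xi)\cap M_i$. It follows that
$$|x-x_i|^2\le(\xi-\xi_i)\cdot(x-x_i)=\beta_{\xi_i}(\xi-\xi_i)+\beta_\xi(\xi_i-\xi)\le2\varepsilon,$$
$$|f(x_i)-\gamma_f(x)[x_i]|\le u(x_i)-\gamma_u(x)[x_i]=\beta_{\xi_i}(\xi-\xi_i)\le\varepsilon .$$

Finally, put $u_\pm=(u\pm f)/2$ and $\eta_\pm=\nabla u_\pm(x)-\nabla u_\pm(x_i)$. The plane $\gamma_{u_\pm}(x)+\gamma_{u_\mp}(x_i)$ lies below $u$, has slope $\xi_i+\eta_\pm$, and has value at least $u(x_i)-\varepsilon$ at $x_i$. Thus $\beta_{\xi_i}(\eta_\pm)\le\varepsilon$. For $\delta=\nabla f(x)-\nabla f(x_i)$ we have $\pm\delta/3=\frac23\eta_\pm+\frac13(\xi_i-\xi)$. Therefore $\beta_{\xi_i}(\pm\delta/3)\le\varepsilon$, and so $\delta\in6M_i$. $\square$

**Proposition 3.2.** *Let $f,g\in\mathcal D$. The slopes of the planes $\gamma_f(x)=\gamma_g(y)$ with $x,y\in\Omega$ and $x\ne y$ form a null set.*

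*Proof.* It suffices to treat the set $N$ of slopes for which $|x-y|\ge2\delta$, with $\delta>0$ fixed. Apply Lemma 3.1 to $f$ and $g$ with small $\varepsilon$, obtaining $(x_i,M_i)$ and $(y_j,M'_j)$. Each $p\in N$ lies in $\nabla f(x_i)+6M_i$ and in $\nabla g(y_j)+6M_j'$ for a pair $i,j$ with
$$|x_i-y_j|\ge\delta,\qquad |p\cdot(x_i-y_j)-f(x_i)+g(y_j)|\le2\varepsilon .$$
For each pair, this confines $p$ to a slab of width at most $4\varepsilon/\delta$.

Divide $\mathbb R^d$ into cubes $Q$ of diameter $\sqrt\varepsilon$. Let $n(Q)$ count the sets $\nabla f(x_i)+6M_i$ that meet $Q$, and define $n'(Q)$ likewise for $g$. A cube that meets $\nabla f(x_i)+6M_i$ lies in $\nabla f(x_i)+7M_i$. Hence $\sum_Q(n(Q)+n'(Q))|Q|\le K$. Each slab covers a fraction at most $K\sqrt\varepsilon$ of a cube. Since $\min(1,t)\le\sqrt t$,
$$|N|\le\sum_Q|Q|\min\big(1,K\sqrt\varepsilon\,n(Q)n'(Q)\big)\le K\varepsilon^{1/4}\sum_Q(n(Q)+n'(Q))|Q|\le K\varepsilon^{1/4}.$$
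Let $\varepsilon\to0$. $\square$

Let $f_\nu$ denote standard mollifications of $f$. The next lemma provides a signed Monge–Ampère measure, by polarization as in [8]. Its locality property (b) is where we need the convex functions to be $C^1$.

**Lemma 3.3.** *Let $f,g\in\mathcal D$.*

(a) *All minors of $D^2f_\nu$ are bounded in $L^1_{\rm loc}$, and $\det D^2f_\nu\,dx$ converges weakly to a signed Radon measure $\mu_f$.*

(b) *The measures $\mu_f$ and $\mu_g$ coincide on the set $\{\nabla f=\nabla g\}$.*

(c) *If $U$ is open and $|\nabla f(U)|=0$, then $\mu_f$ vanishes on $U$.*

*Proof.* Let $u$ be a common control and $G=D^2u_\nu$. We have $G\ge I$, and $D^2f_\nu=G^{1/2}RG^{1/2}$ with $\|R\|\le1$. So all minors are bounded by $\det G$, which is bounded in $L^1_{\rm loc}$.

For a convex $C^1$ function $v$, the measures $\det D^2v_\nu\,dx$ converge weakly to the measure $\mu_v(E)=|\nabla v(E)|$; see [16]. The functions $v_k=d\cdot u+kf$, $0\le k\le d$, are convex. Taking the $d$-th finite difference in $k$ gives convergence to
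$$\mu_f=\frac1{d!}\sum_{k=0}^d(-1)^{d-k}\binom dk\mu_{v_k}.$$
On a set where $\nabla f=\nabla g$, the gradient images in the formulas for $f$ and $g$ are identical. This proves (a) and (b).

For (c), take $\psi\in C_c^\infty(U)$ and a smooth $\Phi$. The cofactor matrix is divergence free, so
$$\int\psi\,\partial_j\Phi(\nabla f_\nu)\det D^2f_\nu\,dx=-\int\Phi(\nabla f_\nu)\,(\operatorname{cof}D^2f_\nu\,\nabla\psi)_j\,dx .$$
By (a), the image of $\psi\mu_f$ under $\nabla f$ has distributional derivatives that are finite measures. It is therefore absolutely continuous. It is also concentrated on a null set, so it vanishes. In particular $\int\psi\,d\mu_f=0$. $\square$

Suppose now that $f,g\in\mathcal D$ and $\Gamma(f)=\Gamma(g)$. For $x\in W$, the plane $\gamma_f(x)$ is tangent to $g$ at a different point, and symmetrically. Proposition 3.2 gives
$$|\nabla f(W)|=|\nabla g(W)|=0. \tag{3}$$
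By Lemma 3.3, every continuous function $\Psi$ then satisfies
$$\Psi(x,\gamma_f)\,\mu_f=\Psi(x,\gamma_g)\,\mu_g\qquad\text{on }O\cup Z. \tag{4}$$

**Theorem 3.4.** *Let $f,g\in\mathcal D$. If $\Gamma(f)=\Gamma(g)$ and $\gamma_f=\gamma_g$ on $\partial\Omega$, then $f=g$ on $\Omega$.*

*Proof.* Redefine $g$ to equal $f$ outside $\Omega$. The new function is $C^1$. If $u$ was a common control, then along each line the derivative of $u\pm g$ is continuous and nondecreasing on each of at most three pieces. So $g$ still belongs to $\mathcal D$, and (4) now holds on all of $\mathbb R^d$.

Let $T_\nu$ be the difference of the oriented graphs of $\nabla f_\nu$ and $\nabla g_\nu$. These are integral cycles supported in one compact set, and their contraction with $\sum dx_i\wedge dp_i$ vanishes. Their masses are bounded by Lemma 3.3(a). By the Federer–Fleming compactness theorem, a subsequence converges to an integral cycle $T$ with the same properties. The gradients converge locally uniformly, so (4) gives
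$$T(\phi\,dp_1\wedge\dots\wedge dp_d)=\int\phi(x,\nabla f)\,d\mu_f-\int\phi(x,\nabla g)\,d\mu_g=0.$$
By (F), $T=0$. Evaluating $T$ on $\phi\,dx_1\wedge\dots\wedge dx_d$ yields $\int\phi(x,\nabla f)\,dx=\int\phi(x,\nabla g)\,dx$ for all $\phi$. Hence $\nabla f=\nabla g$, and so $f=g$. $\square$

### 3.2 Smooth functions.

Smoothness can replace the boundary condition. Step 3 below follows the classical continuation argument for developable graphs; compare [17].

**Theorem 3.5.** *Let $d\ge2$ and $f,g\in C^d(\mathbb R^d)$. If $\Gamma(f)=\Gamma(g)$, then $f=g$ on $\Omega$.*

*Proof.* Suppose $W\neq\emptyset$. Let $r$ be the largest rank of $D^2f$ or $D^2g$ on $W$. By Lemma 2.1, $r\ge1$. Say that $f$ attains it at $x^0\in W$. Split $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$ so that $D^2_{x'}f(x^0)$ is invertible.

*Step 1: local form.* Let $v\in\{f,g\}$, and let $D^2_{x'}v$ be invertible at a point of $W$. Then $s=\nabla_{x'}v$ and $x''$ are local coordinates there. In these coordinates $v-s\cdot x'$ has gradient $(-x',\nabla_{x''}v)$, so it is $C^d$. Its Hessian in $x''$ is a Schur complement of $D^2v$, which vanishes by the choice of $r$. So it is affine in $x''$. Consequently there is a $C^d$ family of planes $P(s)$ with, locally,
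$$\gamma_v(x)=P(s),\qquad\partial_sP(s)[x]=0,\qquad(D^2_{x'}v(x))^{-1}=-\partial_s^2P(s)[x]. \tag{5}$$

From now on $P$ is the family for $f$ at $x^0$. The affine space $L_s=\{x:\partial_sP(s)[x]=0\}$ is a graph over $x''$. It contains a point $x(s)\in W$ near $x^0$ with $\gamma_f(x(s))=P(s)$.

*Step 2: choice of $s$.* Almost every $s$ has the following two properties.

(i) If $\gamma_g(y)=P(s)$, then $y\in L_s$.

(ii) If $z\in Z$, $\nabla_{x'}f(z)=s$ and $D^2(f-g)(z)\ne0$, then $D(\nabla_{x'}f)(z)$ maps $\ker D^2(f-g)(z)$ onto $\mathbb R^r$.

For (i), put $G(s,y)=g(y)-P(s)[y]$. The set $\{G=0,\ \partial_sG\ne0\}$ is a $C^d$ manifold of dimension $r+d-1$. A pair violating (i) is a critical point of its projection to $s$, so (S) applies.

For (ii), consider the points of $Z$ at which $D^2(f-g)$ has rank $j\ge1$. They lie on countably many $C^{d-1}$ manifolds of dimension $d-j$, each locally defined by the vanishing of $j$ partial derivatives of $f-g$. At these points the tangent space is $\ker D^2(f-g)$. Apply (S) to $\nabla_{x'}f$ on each manifold, using $d-1\ge d-j-r+1$.

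*Step 3: continuation.* Fix such an $s$, and choose $y\in\Omega$ with $\gamma_g(y)=P(s)$. Then $y\in L_s$ and $y\neq x(s)$. Put $x_t=x(s)+t(y-x(s))$. Let $t^*\in(0,1]$ be maximal with $x_t\in W$ for $t<t^*$, and put $z=x_{t^*}$.

For all $t<t^*$ we have $\nabla_{x'}f(x_t)=s$, and (5) holds for $f$ near $x_t$ with the same family $P$. Indeed, this property is open in $t$. It is also closed in $[0,t^*)$: the last identity in (5) bounds $(D^2_{x'}f)^{-1}$ along the segment, so Step 1 applies again at a limit point.

It follows that $\gamma_f(z)=P(s)$ and that $D^2_{x'}f(z)$ is invertible. Moreover $z\in Z$, by maximality if $t^*<1$ and by the choice of $y$ if $t^*=1$.

*Step 4: contradiction.* We have $D^2f(z)=D^2g(z)$. Otherwise (ii) shows that these matrices agree on a subspace whose image has dimension at least $r$. Both are symmetric and have rank at most $r$, since $z\in\overline W$. So they have the same range and the same kernel. The subspace and this kernel span $\mathbb R^d$, and the matrices are equal after all.

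For $t$ slightly below $t^*$, let $\tilde x_t$ be the point near $z$ with $\nabla_{x'}g(\tilde x_t)=s$ and $\tilde x_t''=x_t''$. Equality of the Hessians gives $\tilde x_t=x_t+o(t^*-t)$. By convexity, $\operatorname{dist}(x_t,\partial\Omega)$ is at least a positive multiple of $t^*-t$. Hence $\tilde x_t\in O$.

Also $\tilde x_t\notin Z$, since otherwise $\nabla_{x'}f(\tilde x_t)=s$ and so $\tilde x_t=x_t\in W$. Thus $\tilde x_t\in W$. By Step 1, $\gamma_g(\tilde x_t)$ is constant in $t$, and therefore equals $\gamma_g(z)=P(s)$. Now (i) gives $\tilde x_t\in L_s$, so $\tilde x_t=x_t$. Then $x_t\in Z$, a contradiction. $\square$

### 3.3 Functions of one and two variables.

In low dimensions, property (i) above holds with less smoothness. The next lemma is a variant of Sard's theorem for planar differences of convex functions [18]. Its last step is a density argument as in [19].

**Lemma 3.6.** *Let $d=1$ and $g\in C^1(\mathbb R)$, or let $d=2$ and $g\in\mathcal D$. Let $P(s)$ be a Lipschitz curve of planes. For almost every $s$, each $y\in\Omega$ with $\gamma_g(y)=P(s)$ satisfies $\dot P(s)[y]=0$.*

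*Proof.* For each exceptional $s$ at which $\dot P(s)$ exists, choose an offending point $y(s)$. These parameters split into countably many sets $S$, on each of which
$$|s-s'|\le K\,|(P(s')-P(s))[y]|=K\,|\gamma_g(y')[y]-g(y)|,\qquad y=y(s),\ y'=y(s').$$
If $d=1$, the right side is uniformly $o(|y-y'|)$. Partitioning $\Omega$ into short intervals gives $|S|=0$.

Let $d=2$, let $u$ be a control, and put $\xi=\nabla u(y)$, $\xi'=\nabla u(y')$. The right side is at most $K(\xi-\xi')\cdot(y-y')\le K|\xi-\xi'|^2$. So $S\subset\sigma(E)$ for a compact set $E\subset\mathbb R^2$ and a function $\sigma$ with $|\sigma(\xi)-\sigma(\xi')|\le K|\xi-\xi'|^2$. Covering by squares shows that $\sigma$ maps null sets to null sets.

Let $\xi$ be a density point of $E$, and fix $n$. Every $\xi'\in E$ close enough to $\xi$ is joined to $\xi$ by $n$ steps in $E$, each of length at most $3|\xi-\xi'|/n$. Hence
$$|\sigma(\xi)-\sigma(\xi')|\le9K|\xi-\xi'|^2/n.$$
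The density points form an increasing union of sets on which this holds up to a fixed distance. Covering by small squares bounds the outer measure of their image by $K/n$. Let $n\to\infty$. $\square$

**Theorem 3.7.** *Let $d=1$ and $f,g\in C^1(\mathbb R)$. If $\Gamma(f)=\Gamma(g)$, then $f=g$ on $\Omega$.*

*Proof.* Otherwise, by Lemma 2.1, we may assume that $f$ is not affine on a compact interval $I\subset W$. After changing the signs of both functions if necessary, $f$ lies somewhere strictly below its chord over $I$. For $p$ in an open interval, the minimum $q(p)=\min_{x\in I}(f(x)-px)$ is then attained at an interior point $x(p)$.

Thus $P(p):=(p,q(p))=\gamma_f(x(p))$. The function $q$ is Lipschitz, with $q'(p)=-x(p)$ almost everywhere. So $\dot P(p)[y]=y-x(p)$. By Lemma 3.6, for almost every $p$ the plane $P(p)$ can be tangent to $g$ over $\Omega$ only at $x(p)$. This contradicts $x(p)\in W$. $\square$

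For $d=2$ we first describe all possible failures of uniqueness. A *chord* is the intersection of $\Omega$ with a line that meets $O$. Put
$$T(P)=\{x\in\Omega:\gamma_f(x)=P\text{ or }\gamma_g(x)=P\}.$$

**Lemma 3.8.** *Let $d=2$, $f,g\in\mathcal D$ and $\Gamma(f)=\Gamma(g)$. Fix $j\in\{1,2\}$, and put $a=\partial_jf$, $b=\partial_jg$ and $\chi_c=1_{\{a>c\}}-1_{\{b>c\}}$. There are countably many $1$-Lipschitz curves $P_i$ and, for almost every $c$, a countable set $\mathcal P_c$ of planes with $p_j=c$, such that the following statements hold.*

(a) *For $P\in\mathcal P_c$, the set $T(P)$ is a chord that meets $Z$. Moreover $P=P_i(\sigma)$ for some $i$ and $\sigma$, where $\dot P_i(\sigma)$ exists, is nonzero, and vanishes on $T(P)$.*

(b) *These chords have finite total length. In $O$ we have $D\chi_c=\sum_{P\in\mathcal P_c}n_P\,\mathcal H^1\llcorner T(P)$, where $n_P$ is a unit normal of $T(P)$.*

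(c) *In $W$, the measure $D1_{\{a>c\}}$ is carried by $\{\gamma_f\in\mathcal P_c\}$, and $D1_{\{b>c\}}$ is carried by $\{\gamma_g\in\mathcal P_c\}$.*

*Proof.* By (3) and (K), every point of $W$ is interior to a segment on which $\gamma_f$ is constant. The same holds for $g$. Both gradients are continuous and locally $BV$. Choose countable dense families of horizontal and vertical lines along which they are locally $BV$. Every such segment meets one of these lines. So $\gamma_f(W)\cup\gamma_g(W)$ is covered by countably many points and rectifiable curves $P_i$, which we parametrize by arclength.

A Lipschitz function on a compact interval maps null sets to null sets, and almost all its fibres are finite. Apply this to the $j$-th slope along $P_i$, and apply Lemma 3.6 to $f$ and $g$. For almost every $c$, only countably many planes in $\gamma_f(W)\cup\gamma_g(W)$ have $p_j=c$. For each of them, $T(P)$ lies in a line $L_P=\{x:\dot P_i(\sigma)[x]=0\}$.

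For a smooth function $f$, the components of $\gamma_f$ satisfy $dq=-x\cdot dp$. So for smooth $\Phi$,
$$d\big(\Phi(\gamma_f)\,da\big)=\Psi(x,\gamma_f)\det D^2f\,dx_1\wedge dx_2,$$
where $\Psi$ is continuous and depends only on $\Phi$ and $j$. Mollification and (4) now show that $\Phi(\gamma_f)Da-\Phi(\gamma_g)Db$ is curl free in $O$.

Replace $\Phi$ by $\Phi\,\psi(p_j)$ and use the coarea formula. For almost every $c$, the measure
$$\Phi(\gamma_f)\,D1_{\{a>c\}}-\Phi(\gamma_g)\,D1_{\{b>c\}} \tag{6}$$
is curl free for a countable dense family of functions $\Phi$. By approximation, this holds for all continuous $\Phi$ and for indicators of points.

The measure $D(a-b)$ does not charge $\{a=b\}$. Hence $\psi(a)Da=\psi(b)Db$ on $Z$ for every $\psi$. By the coarea formula again, $D1_{\{a>c\}}=D1_{\{b>c\}}$ on $Z$ for almost every $c$. So (6) vanishes on $Z$.

Let $\nu_P$ be (6) with $\Phi=1_{\{P\}}$, for one of the countably many planes above. It is curl free and carried by $L_P$. It is therefore a constant normal vector times $\mathcal H^1\llcorner(L_P\cap O)$. In $W$ its two terms live on disjoint sets, and each has density $0$ or $1$ by De Giorgi's structure theorem. So this vector has length $0$ or $1$.

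Put $\mathcal P_c=\{P:\nu_P\ne0\}$. Statements (b) and (c) follow, since the level sets have finite perimeter in $O$. For $P\in\mathcal P_c$, the closed set $T(P)$ contains almost all of $L_P\cap O$, so it is the whole chord. This chord is the union of the closed sets $\{\gamma_f=P\}\cap\Omega$ and $\{\gamma_g=P\}\cap\Omega$. Both are nonempty because $\Gamma(f)=\Gamma(g)$. By connectedness they intersect, which proves (a). $\square$

**Theorem 3.9.** *Let $d=2$ and $f,g\in\mathcal D$. Suppose that $\nabla f$ and $\nabla g$ are Hölder continuous on $\Omega$ with exponent $\alpha>1/2$. If $\Gamma(f)=\Gamma(g)$, then $f=g$ on $\Omega$.*

*Proof.* We show that the chords of Lemma 3.8 can meet $Z$ only for a null set of levels $c$.

*Step 1: interior points.* Fix $j$. Consider the levels $c$ for which some $T(P)$, $P\in\mathcal P_c$, contains a point $z=z(c)\in Z\cap O$. No other chord of level $c$ contains $z$. Only finitely many come close to $z$, because their total length is finite.

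Hence $\chi_c\ne0$ almost everywhere on an open half-disc centred at $z$ and bounded by $T(P)$. Let $n=n(c)$ be the unit normal pointing into this half-disc. At every point of $Z$ in it we have $a=b=c$, since otherwise $\chi_c$ would vanish nearby.

Split these levels into countably many pieces. Within a piece, the discs have a common radius and lie in $O$, and the distances between their centres are less than that radius. For distinct $c,c'$ in one piece, we get $n\cdot(z'-z)\le0$ and $n'\cdot(z-z')\le0$. With $\xi=z+n$ it follows that
$$\operatorname{dist}(z',T(P))\le(n-n')\cdot(z-z')\le|\xi-\xi'|^2.$$
At each point of $T(P)$, either $a$ or $b$ equals $c$, whereas $a(z')=b(z')=c'$. Therefore
$$|c-c'|\le K|\xi-\xi'|^{2\alpha}.$$

Each $n(c)$ is an outer normal at $z(c)$ of the closed convex hull of the centres in the piece. So the points $\xi$ lie on the boundary of its parallel body at distance $1$, a curve of finite length. Since $2\alpha>1$, the piece is null.

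For both $j$ and almost every $c$, each chord $T(P)$ thus satisfies $T(P)\cap O\subset W$ and has an endpoint in $Z$. By connectedness, either $\gamma_f\equiv P$ or $\gamma_g\equiv P$ on it. Lemma 3.8(c), the coarea formula and passage to limits of chords now give:

($*$) If $\nabla g$ is not constant near $x\in W$, then $x$ lies on a chord on which $\gamma_g$ is constant.

*Step 2: short chords at the boundary.* Suppose $W\neq\emptyset$. By Lemma 2.1 we may assume that $a=\partial_jf$ is not locally constant on $W$. Then there is a set $S$ of levels of positive measure such that each $c\in S$ has a chord $T(P)$, $P\in\mathcal P_c$, with $\gamma_f\equiv P$ and an endpoint $z=z(c)\in Z\cap\partial\Omega$.

On $T(P)\cap O$ we have $\gamma_g\ne P$, while $\gamma_g(z)=P$. By ($*$), there are chords $N_k$ that cross $T(P)$ at points tending to $z$ and on which $\gamma_g$ is constant. Any limit of the $N_k$ is a segment through $z$ on which $\gamma_g=P$. Such a segment lies in $T(P)\cap Z$, so it equals $\{z\}$. Thus $z$ is interior to arbitrarily short boundary arcs at whose two ends $\nabla g$ has the same value.

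*Step 3: differentiation along the boundary.* Let $x(t)$ parametrize $\partial\Omega$ by arclength, with right derivative $\tau(t)$. Put $\pi(t)=\nabla g(x(t))$. Compositions of differences of convex functions are locally differences of convex functions [20]. So the right derivative $\pi\cdot\tau$ of $g\circ x$ has bounded variation. Define the measures
$$\lambda=D(\pi\cdot\tau)-\pi\cdot D\tau,\qquad\varrho=|\lambda|+|D\tau|+dt .$$
For $I=(t,t']$, continuity of $\pi$ gives
$$\lambda(I)=(\pi(t')-\pi(t))\cdot\tau(t)+o(\varrho(I)), \tag{7}$$
uniformly as $t'-t\to0$.

On the line, the differentiation theorem for measures holds along arbitrary intervals containing the point. By Step 2 and (7), $d\lambda/d\varrho=0$ at every Lebesgue point among the parameters of the points $z(c)$.

Write $z(c)=x(t)$ and $P=P_i(\sigma)$. The slope of $\dot P_i(\sigma)$ is a nonzero normal of $T(P)$. Since $T(P)$ meets $O$, this slope is not orthogonal to $\tau(t)$. Also $\pi(t)$ is the slope of $P$. We can therefore split $S$ into countably many pieces, each belonging to one curve $P_i$, within which
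$$|c-c'|\le|\sigma-\sigma'|\le K\,|(\pi(t')-\pi(t))\cdot\tau(t)|\qquad\text{for }t<t'.$$

Discard the countably many levels that correspond to atoms of $\varrho$. By (7), on each piece $|c-c'|\le K\varrho((t,t'])$. At $\varrho$-almost every point of the piece, this improves to $o(\varrho((t,t']))$ from both sides. Covering by intervals, as in Lemma 3.6, shows that each piece is null. This contradicts $|S|>0$. $\square$

### 3.4 Counterexamples.

The examples work for every $\Omega$. We change affine coordinates freely, and we cut functions off outside a neighbourhood of $\Omega$.

**Example 3.10** ($d=2$, class $\mathcal D\cap C^{1,1/2}$). Arrange that $O$ contains the closed unit disc and that $\Omega$ has an extreme point with $x_1x_2>0$. Let $\phi$ be smooth and equal to $(3|x|^2-2)(x_1^2-x_2^2)|x|^{-4}$ for $|x|\ge1$. Put
$$f,\,g=\phi\pm4x_1x_2|x|^{-4}\,(|x|^2-1)_+^{3/2}.$$
The function $k=(|x|^2-1)_+^{3/2}$ is convex and of class $C^{1,1/2}$. For smooth compactly supported $\psi$, the difference $D^2(\psi k)-\psi D^2k$ is bounded. So a large multiple of $k+|x|^2$ is a common control.

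Let $c(t)=(\cos t,\sin t,\cos2t)$. Substitution shows that over $\{|x|\ge1\}$, the graphs of $f$ and $g$ are the two sheets of the tangent developable
$$c(t)+s\,c'(t),\qquad s\ge0\ \text{ and }\ s\le0,\qquad s^2=|x|^2-1 .$$
The tangent plane is spanned by $c'(t)$ and $c''(t)$, so it is constant along each half-line. Hence $\Gamma(f)$ and $\Gamma(g)$ both equal the image of the closed unit disc under $\gamma_\phi$. But $f>g$ at the chosen extreme point.

**Example 3.11** ($d\ge2$, class $C^{d-1,\alpha}$ for any $\alpha\in(0,1)$). Arrange that $\max_\Omega x_1=1$ and that $O$ meets $\{x_1<0\}$. In this part of $O$, place a product $E$ of $d$ Cantor sets of ratio $\rho<1/2$, with $\rho^{d-1+\alpha}\ge2^{-d}$.

Match the cubes of generation $k$ with the dyadic intervals of length $2^{-dk}$, respecting inclusion. This defines a surjection $\omega:E\to[0,1]$ with $|\omega(x)-\omega(y)|\le K|x-y|^{d-1+\alpha}$. By Whitney's extension theorem, $\omega$ extends to a $C^{d-1,\alpha}$ function with $\nabla\omega=0$ on $E$ and compact support in $O\cap\{x_1<0\}$.

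Let $\phi$ be smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Put
$$P_s[x]=\phi(s)+\phi'(s)(x_1-s),\qquad g(x)=P_{\omega(x)}[x],\qquad f(x)=g(x)+\phi(x_1).$$
On $E$ we have $\gamma_f=\gamma_g=P_\omega$. So both sets of tangent planes contain every $P_s$ with $s\in[0,1]$. For $x_1\le0$ we have $\gamma_f=\gamma_g$. For $x_1\ge0$ we have $\gamma_f(x)=P_{x_1}$ and $\gamma_g(x)=P_0$.

Thus $\Gamma(f)=\Gamma(g)$, although $f>g$ at an extreme point with $x_1=1$. For $d\ge3$, both functions are $C^2$ and have a quadratic control. For $d=2$, the example shows that the assumption $f,g\in\mathcal D$ cannot be dropped from Theorem 3.9.

**Example 3.12** ($d\ge2$, class $C^1$, equal boundary data). We construct a compactly supported $C^1$ function whose tangent planes fill a neighbourhood of $0\in\mathbb R^{d+1}$.

Fix a large even number $N$, and put $r_k=(2N)^{-k}$ and $\varepsilon_k=2^{-k}r_k$. Start with the unit cube. Cut each cube $Q$ of generation $k$ into $N^d$ equal cells, and let the children of $Q$ be the concentric cubes of half their size. Let $x_Q$ be the centre of $Q$, and let $E$ be the limiting Cantor set.

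We attach planes $P_Q$ to the cubes, starting with the zero plane. Order the children of $Q$ so that consecutive cells share a face. Split this list into $2^d$ runs of equal length. Give each run a different one of the slopes $\nabla P_Q+2^{-k-1}(\pm1,\dots,\pm1)$. Along a run, let $(P_{Q'}-P_Q)[x_{Q'}]$ increase in equal steps from $-(d+3)\varepsilon_k$ to $(d+3)\varepsilon_k$. Since $d\ge2$, these steps are at most $2\varepsilon_{k+1}$ when $N$ is large.

Say that $Q$ *catches* $P$ if
$$\|\nabla P-\nabla P_Q\|_\infty\le2^{-k},\qquad|(P-P_Q)[x_Q]|\le3\varepsilon_k .$$
In that case, one run has slope within $2^{-k-1}$ of $\nabla P$ in the maximum norm. Along it, $(P-P_{Q'})[x_{Q'}]$ passes from a nonnegative to a nonpositive value in steps of at most $6\varepsilon_{k+1}$. So some child catches $P$.

Along the cubes containing $x\in E$, the planes converge to a plane $P_x$. If $x$ lies in the cube $Q$ of generation $k$, summing the increments gives
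$$|\nabla P_x-\nabla P_Q|\le K2^{-k},\qquad|P_x-P_Q|\le K\varepsilon_k\ \text{ on }Q.$$
Distinct children of $Q$ are at least $r_{k+1}$ apart. Hence $P_x$ is continuous in $x$, and $(P_x-P_y)[y]=o(|x-y|)$ uniformly on $E$. Whitney's theorem gives $\omega\in C^1_c(\mathbb R^d)$ with $\gamma_\omega(x)=P_x$ on $E$. Every plane caught by the initial cube is one of the $P_x$.

Now take a nonzero $\phi\in C_c^\infty(O)$ and a ball $U\subset O$ disjoint from its support. After rescaling and multiplying by a large constant, $\omega$ has compact support in $U$, and $\gamma_\omega(U)\supset\Gamma(\phi)$. Then $f=\omega+\phi$ and $g=\omega$ are distinct, vanish near $\partial\Omega$, and satisfy $\Gamma(f)=\Gamma(g)$.

## 4 Consequences for set optimization

### 4.1 Recovery of set differences

**Theorem 4.1.** *Let $\diamond\in\{\ell,u\}$ and $A,B,A',B'\in\mathcal{CS}(\mathbb R^m)$. Suppose that $\Delta_\diamond(A,B)$ and $\Delta_\diamond(A',B')$ have the same boundary part. Then they are equal under each of the following conditions.*

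(a) *They agree on the rim of $\mathcal T_\diamond$.*

(b) *$m=2$.*

(c) *$m=3$, and the four support functions are $C^{1,\alpha}$ for some $\alpha>1/2$.*

(d) *$m\ge4$, and the four support functions are $C^{m-1}$.*

*Proof.* By Section 2, these are Theorems 3.4, 3.7, 3.9 and 3.5, respectively. $\square$

**Theorem 4.2.** *Let $m\ge3$ and $\alpha\in(0,1)$. There are $A,A',B\in\mathcal{CS}(\mathbb R^m)$ such that, for each $\diamond\in\{\ell,u,s\}$, the differences $\Delta_\diamond(A,B)$ and $\Delta_\diamond(A',B)$ have the same boundary part, while $A'\preceq_\diamond B$ and $A\not\preceq_\diamond B$. The support functions can be chosen of class $C^{1,1/2}$ for $m=3$ and of class $C^{m-2,\alpha}$ for $m\ge4$.*

*Proof.* Take $f,g$ and their control $u$ from Example 3.10 or 3.11. We have $f(x_0)>g(x_0)$ at an extreme point $x_0$ of $\Omega$. So $(x_0,f(x_0))$ lies outside the closed convex hull of the hypograph of $g|_\Omega$. Subtracting a separating plane from both functions, we may assume that $g<0$ on $\Omega$ and $f(x_0)>0$.

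Let $\chi\ge0$ be a smooth cutoff equal to $1$ near $\Omega$. For a function $v$, put $\hat v(x,t)=|t|\,(\chi v)(x/t)$ for $t\ne0$, and $\hat v(x,0)=0$. Define
$$h_B(l)=R|l|+\hat u(l),\qquad h_A=h_B+\operatorname{sgn}(l_m)\hat f,\qquad h_{A'}=h_B+\operatorname{sgn}(l_m)\hat g .$$
The functions $\chi u$, $\chi(u\pm f)$ and $\chi(u\pm g)$ have compact support and Hessians bounded below. For large $R$, the three functions above are therefore convex on the hyperplanes $l_m=\pm1$, and positive away from the origin. Near $\{l_m=0\}\setminus\{0\}$ they equal $R|l|$. So they are support functions of strictly convex bodies with the stated smoothness.

The differences $h_A-h_B$ and $h_{A'}-h_B$ are odd, so their gradients are even. All the boundary parts thus equal $\Gamma(f)=\Gamma(g)$. The order statements follow from (1). $\square$

Jahn's original difference mixes the points that come from $\mathcal T_\ell$ and from $\mathcal T_u$. For typical pairs this only exchanges opposite directions.

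**Proposition 4.3.** *In the space of pairs of convex bodies with the Hausdorff metric, there is a residual set of strictly convex pairs $(A,B)$ with the following property. Let $A',B'\in\mathcal{CS}(\mathbb R^m)$, and suppose that $\Delta=\Delta_s(A,B)$ and $\Delta'=\Delta_s(A',B')$ have the same boundary part. Then*
$$\{\Delta(l),\Delta(-l)\}=\{\Delta'(l),\Delta'(-l)\}\qquad\text{for all }l\in\mathcal T_u .$$
*In particular, $A\preceq_sB$ if and only if $A'\preceq_sB'$.*

*Proof.* Put $f_\pm(x)=\pm(h_A-h_B)(\pm(x,1))$, and define $g_\pm$ likewise from $A',B'$. For a rational ball $U\subset O$, impose three conditions:

- $f_+\neq f_-$ somewhere in $U$;
- for some ball in $U$ and some plane $P$, the function $f_+-P$ is smaller at the centre than anywhere on the boundary;
- the same holds for $-f_-$.

These conditions are open. They are dense, as one sees by approximating both bodies by polytopes and adding a small ball to $A$. Strict convexity is also residual [21]. For the resulting residual set of pairs, $|\nabla f_\pm(U)|>0$ for every $U$, and $f_+\ne f_-$ on a dense set.

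By Proposition 3.2, the open subset of $O$ on which $\gamma_{f_\pm}$ differs from both $\gamma_{g_+}$ and $\gamma_{g_-}$ has a null image under $\nabla f_\pm$. So it is empty. The unordered pairs therefore agree on a dense set, and hence everywhere. Finally, (1) says that $A\preceq_sB$ if and only if $\max(f_+,f_-)\le0$ on $\Omega$. $\square$

### 4.2 Recovery of directional derivatives

**Theorem 4.4.** *Consider maps with values in $\mathcal{CS}(\mathbb R^m)$.*

(a) *If $m=2$ and $\diamond\in\{\ell,u\}$, then two $\mathcal{GS}_\diamond$-directional derivatives with the same boundary part are equal.*

(b) *If $m\ge3$ and $\diamond\in\{\ell,u,s\}$, there are maps $F,G$ on $\mathbb R$ whose derivatives at $0$ in direction $1$ have the same boundary part and agree on the rim, but are not equal.*

(c) *If $m\ge3$ and $\diamond\in\{\ell,u,s\}$, there are maps $F,G$ on $\mathbb R$ with $F(0)=G(0)$ whose derivatives at $0$ in direction $1$ have the same boundary part, and which have the following properties. The point $0$ is a $\preceq_\diamond$-minimal solution for $F$ on $[0,1]$. For $G$ it is not minimal, and it violates the necessary condition of [2, Theorem 4.14].*

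*Proof.* (a) A derivative corresponds to a uniform limit on $\Omega$ of maps $\gamma_{f_\lambda}$. Such a limit equals $\gamma_f$ for some $C^1$ function $f$. Apply Theorem 3.7.

(b) Take $f,g$ from Example 3.12, and put $H=\operatorname{sgn}(l_m)\hat f$ as in the proof of Theorem 4.2. Choose smooth positively homogeneous functions $H_t$ that converge to $H$ in $C^1(S_{m-1})$ as $t\downarrow0$. Let them converge so slowly that $t\|H_t\|_{C^2(S_{m-1})}\to0$. For small $t>0$, the function $|l|+tH_t(l)$ is then the support function of a set $F(t)\in\mathcal{CS}(\mathbb R^m)$. For all other $t$, let $F(t)$ be the unit ball. We obtain $DF_\diamond^{\mathcal{GS}}(0;1)=(\nabla H(l))_{l\in\mathcal T_\diamond}$. Define $G$ from $g$ in the same way.

(c) Use the sets constructed for Theorem 4.2. On $[0,1]$ put $F(t)=(1-t)B+tA$ and $G(t)=(1-t)B+tA'$, and extend both maps constantly outside. Their derivatives are $\Delta_\diamond(A,B)$ and $\Delta_\diamond(A',B)$. By (1), $F(t)\not\preceq_\diamond F(0)$ for $t>0$, so $0$ is minimal for $F$. On the other hand, $g<0$ on $\Omega$ gives
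$$\operatorname{sign}(l)\,l^\top DG_\diamond^{\mathcal{GS}}(0;1)(l)<0\qquad\text{for all }l\in\mathcal T_\diamond .$$
This violates the necessary condition, so $0$ is not minimal for $G$. $\square$

### 4.3 Relation to Jahn's set difference and to the Steiner embedding

Theorem 4.4(c) shows that for $m\ge3$ the indexing in [2] is needed for optimality conditions. A necessary condition that uses only the value $F(0)$ and Jahn's derivative, as a set, cannot exclude the nonminimal point in that example. Theorem 4.1(a) and Theorem 4.4(b) show that differences and derivatives behave differently: recovery from the rim and the boundary part does not survive uniform limits.

Theorem 4.1 does not extend to $\diamond=s$, even up to exchanging opposite directions. For a nonzero $\phi\in C_c^\infty(O)$, the choices $(f_+,f_-)=(\phi,0)$ and $(\phi,\phi)$ give the same boundary part and the same values on the rim. Theorem 4.1(b) also fails without strict convexity. If $A=-A$ is a segment orthogonal to an interior direction of $C^*$, then $J_u(A)\ominus J_u(\{0\})$ and its negative are distinct and have the same three-point boundary part.

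We have not decided whether Theorem 4.1(d) holds in the borderline class $C^{m-2,1}$.
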